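# The Limits of AI Trading for Arbitrary Algorithms: Linear Demand, Monotone Demand, and Price Codes

Claude

*Autonomous unpublished manuscript*

**Abstract**

How precise must a human's private signal be to guarantee that atomistic AI traders do not out-earn her on average? We answer this question for a competitive Gaussian market with equal quadratic trading costs, linear aggregate human demand, and a unique clearing price. AI traders may run any algorithm and may share a random seed that humans do not observe. If their schedules are linear, a signal as precise as theirs suffices, and the same inequality shows that all no-regret learners converge in time average to rational expectations. If their schedules are nonlinear but aggregate demand always slopes down, AI can beat better-informed Bayesian humans, but only those whose precision is within a universal constant factor of its own. If discontinuous, nonmonotone schedules are allowed, no finite precision suffices. AI traders with arbitrarily weak but informative signals can then pool them through a code hidden in the price and earn almost the perfect-foresight profit.

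**Keywords:** AI Dominance, Demand Schedules, Information Aggregation, No-Regret Learning, Law of Demand.

**JEL Classification:** C72, D82, D83, G14.

## 1 Introduction

Retail investors increasingly hand their trading to autonomous agents, and many accounts may be run by the same software. Dou, Goldstein, Li, and Yang (2026, henceforth DGLY) ask whether such agents will dominate humans when no agent has market power. In their model, Q-learners choose among linear demand schedules. At the rational-expectations limit of learning, AI earns more than a fully sophisticated human exactly when its private signal is more precise. DGLY conclude that learning cannot supply missing information or take the noise out of prices.

That conclusion concerns one algorithm, one family of schedules, and the end point of learning. A limit on AI trading should also hold for algorithms that never settle down, that coordinate, or that use nonlinear policies. This paper determines how much of the limit survives.

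We keep the DGLY market, with its Gaussian shocks, equal quadratic trading costs, and linear human demand. The AI sector may use any policy that has finite second moments and a unique clearing price. The policy may depend on a shared random seed that is unrelated to the asset's payoff. We compare the sector's average profit with that of an ideal human challenger, who knows the policy, observes the price and her own signal, and optimizes, but does not see the seed. The *reach* of a class of policies is the supremum of the human signal precisions that some policy in the class beats. For AI signal precision $\tau_A>0$ we prove the following.

| AI demand schedules | Reach |
|---|---|
| Linear | Exactly $\tau_A$ |
| Nonlinear, with aggregate demand sloping down in every state | Strictly above $\tau_A$, and at most $C_0\tau_A$ |
| Unrestricted | Infinite |

The constant $C_0$ does not depend on any parameter of the economy.

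The first row follows from a global property of the noisy rational-expectations equilibrium (REE). Whatever linear schedules the AI sector submits, the fixed REE rule earns at least the sector's average profit at the prices the sector generates. The margin bounds the squared distance of the market from equilibrium. Hence linear traders with vanishing regret herd on the REE in time average, from any starting point and at any strength of price feedback. The inequality extends to heterogeneous traders and, with an explicit error term, to finite populations.

The second row shows that linearity matters. A nonlinear policy can respond strongly to private signals at prices that seldom clear the market, and weakly at prices that often do. The sector keeps its aggregate exposure to the fundamental, while each account trades less on its own signal error. Our main technical result is that the law of demand caps this advantage in every market of this kind.

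The third row shows what happens without that cap. AI traders arrange their schedules so that the low-order digits of the clearing price report the average of their signals. Each schedule reads those digits and trades on them in the same auction, and the seed makes the digits useless to outsiders. This works for any positive AI mass, any positive AI signal precision, and any amount of noise trading. No AI trader can gain more than an arbitrarily small amount by deviating.

Three qualifications apply. The two nonlinear policies are constructions: they are not exact Nash equilibria, and we do not show that a particular learning algorithm finds them. The price code needs discontinuous schedules, exact clearing, and fine price resolution. Finally, our proof gives a large $C_0$, and we do not know its best value.

**Contributions and related literature.** The closest work is DGLY. Their Theorem 4 gives convergence of Q-learning globally under a contraction condition and locally otherwise, and their Proposition 8 ranks profits at the limit. Our profit bounds hold for every algorithm at every date, and we identify when their ranking reverses. Dou, Goldstein, and Ji (2025) and Colliard, Foucault, and Lovo (2026) study learning traders with market power. Ellis, Piccione, and Zhang (2026) and Shimao (2026) study competitive markets with particular forecasting technologies.

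Second, we contribute to the theory of learning rational expectations from prices (Bray, 1982; Routledge, 1999). Heinemann (2007) proves local stability under least-squares learning with dispersed information. Our inequality is global and does not depend on the learning rule. It is a form of variational stability, and the step from such an inequality to convergence of no-regret play is familiar (Even-Dar, Mansour, and Nadav, 2009; Mertikopoulos and Zhou, 2019). The new point is that the inequality holds even though trading changes the information in the price.

Third, our constructions borrow from several sources. Jordan (1982) and Pálvölgyi and Venter (2016) construct exact equilibria whose irregular price functions are almost fully revealing to all traders. We give up exactness, and obtain explicit schedules with a unique clearing price whose extra information only the AI sector can use. The idea that nonlinear signaling beats linear strategies in Gaussian teams goes back to Witsenhausen (1968). Hiding a message in a dithered lattice is the idea behind the watermarks of Chen and Wornell (2001), and Motwani et al. (2024) study steganographic collusion among AI agents in text. In our setting no agent knows the message, because market clearing computes it. We know of no earlier counterpart to the universal bound under the law of demand.

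## 2 The Baseline Model

### 2.1 Model Setup

**Assets.** In each period an asset with payoff $v\sim\mathcal N(0,1/\tau_v)$ trades at price $p$. Noise traders demand $z\sim\mathcal N(0,1/\tau_z)$. Shocks are independent of each other and over time. Except in Corollary 1, we consider a single, arbitrary period.

An investor who buys $x$ shares earns $(v-p)x-\gamma x^2/2$, where $\gamma>0$. We describe a schedule by its implied *forecast* $f=p+\gamma x$. Then

$$
(v-p)x-\frac\gamma2x^2=\frac{(v-p)^2-(v-f)^2}{2\gamma}. \tag{1}
$$

Investors who face the same price are therefore ranked by their mean squared forecast errors, which we call losses.

**Human investors.** Aggregate human demand is $\zeta_Hv-\xi_Hp$, with $\zeta_H>0$. This form covers the cursed and level-$k$ investors of DGLY.

**AI investors.** AI investors $j\in[0,1]$ have total mass $\phi>0$. Put $\chi=\phi/\gamma$ and $K=\xi_H+\chi$, and assume $K>0$, as DGLY do. Investor $j$ observes $\eta_j=v+e_j$, with independent errors $e_j\sim\mathcal N(0,1/\tau_A)$. Unless stated otherwise, $0<\tau_A<\infty$.

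A *policy* is a jointly measurable family of forecasts $f_j(\eta_j,p;U)$. The *seed* $U$ is independent of the current shocks and signal errors. It can represent shared randomness or the current state of the learning algorithms. Under the usual law of large numbers, the cross-sectional mean and variance of forecasts are

$$
F(v,p;U)=\int_0^1\mathbb E_e f_j(v+e,p;U)\,dj,\qquad
V(v,p;U)=\int_0^1\mathbb E_e\big[f_j(v+e,p;U)-F\big]^2dj .
$$

**Market clearing.** The price solves

$$
Z(v,p;U)\equiv Kp-\chi F(v,p;U)=\zeta_Hv+z. \tag{2}
$$

Inside an expectation, $F$ and $V$ are evaluated at the clearing price. The sector's average loss is

$$
L=\mathbb E(v-F)^2+\mathbb EV .
$$

Centering is without loss of generality. With mean payoff $\bar v$, supply $S$, and human intercept $\mu_H$, measure payoffs, signals, and forecasts from $\bar v$, and prices from $[(\zeta_H+\chi)\bar v+\mu_H-S]/K$. This yields (2) and leaves all losses unchanged.

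**Definition 1 (Classes of policies).** *A policy is* admissible *if forecasts have finite cross-sectional second moments at every $(v,p,U)$, equation (2) has exactly one solution for every $(v,z,U)$, and $L<\infty$. An admissible policy is* linear *if each $f_j$ is affine in $(\eta_j,p)$, with coefficients that may depend on $(j,U)$. It is* monotone *if $Z(v,\cdot\,;U)$ is strictly increasing for every $(v,U)$.*

Monotonicity is the law of demand for the market as a whole. When $\xi_H>0$, it holds for every admissible policy whose individual schedules are nonincreasing in price, as collections of limit orders are.

**The challenger.** A challenger with precision $\tau\ge0$ is an atomistic human with cost $\gamma$. She knows the policy and observes $p$ and a signal $\eta=v+e$, whose independent normal error has precision $\tau$. She does not observe $U$. Her smallest possible loss is

$$
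M(\tau)=\mathbb E\operatorname{Var}(v\mid\eta,p).
$$

**Definition 2 (Reach).** *A policy* beats precision $\tau$ *if $L<M(\tau)$. The* reach *of a class is the supremum of the precisions beaten by its members.*

A policy that beats precision $\tau$ earns more, on average across AI investors, than any human with that precision, however sophisticated.

### 2.2 The Rational-Expectations Benchmark

Suppose the AI sector had precision $\tau\ge0$ and rational expectations. The linear equilibrium is given by

$$
\zeta=\zeta_H+\frac{\chi\tau}{\hat\tau},\qquad
\hat\tau=\tau_v+\tau+\zeta^2\tau_z,\qquad
\lambda=\frac{\chi\zeta\tau_z}{\hat\tau},\qquad
\xi=\frac K{1+\lambda}. \tag{3}
$$

The first equation has one positive root, because its right side is positive and nonincreasing in $\zeta\ge0$. The price is $p^*=(\zeta v+z)/\xi$. The forecast rule is

$$
f^\tau(\eta,p)=A\eta+Bp,\qquad A=\tau/\hat\tau,\qquad B=\xi\zeta\tau_z/\hat\tau, \tag{4}
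$$

and $\xi=K-\chi B$. We call $f^\tau$ the *REE rule for precision $\tau$*. It depends only on primitives, so a human can use it without knowing the AI policy.

## 3 Algorithmic Herding with Linear Schedules

In this section we allow heterogeneity and finite populations. Replace the AI sector by investors $j=1,\dots,N$ with masses $m_j>0$, costs $\gamma_j>0$, and precisions $\tau_j\ge0$. If $\tau_j=0$, the signal is omitted. Some of these investors may be strategic humans, in which case $(\zeta_H,\xi_H)$ describes the remaining humans.

Put $\chi_j=m_j/\gamma_j$ and $K=\xi_H+\sum_j\chi_j>0$. The benchmark becomes

$$
\zeta=\zeta_H+\sum_j\frac{\chi_j\tau_j}{\hat\tau_j},\qquad
\hat\tau_j=\tau_v+\tau_j+\zeta^2\tau_z,\qquad
\xi=\frac K{1+\zeta\tau_z\sum_j\chi_j/\hat\tau_j},
$$

with $p^*=(\zeta v+z)/\xi$ and $f_j^*(\eta_j,p)=(\tau_j\eta_j+\xi\zeta\tau_zp)/\hat\tau_j$.

Let $r_j$ be the expected profit of $f_j^*$ at the realized price, minus investor $j$'s own expected profit. This is the regret that a backtest on market prices measures. Define the demand error, the price error, and a finite-population term by

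$$
\mathcal D=\sum_j\chi_j\hat\tau_j\,\mathbb E\big[f_j-f_j^*(\eta_j,p)\big]^2,\qquad
\mathcal P=\zeta\tau_z\xi^2\,\mathbb E(p-p^*)^2,\qquad
\Omega=\zeta\tau_z\sum_j\frac{\chi_j^2\tau_j}{\hat\tau_j^2}.
$$

If masses are $O(1/N)$ and costs are bounded away from zero, then $\Omega=O(1/N)$.

**Theorem 1 (The REE rule against arbitrary linear schedules).** *For every profile of affine schedules with a unique clearing price,*

$$
\sum_jm_j\hat\tau_j\,r_j\ \ge\ \frac{\mathcal D+\mathcal P}6-3\Omega. \tag{5}
$$

*With a continuum of investors of finitely many types $(\gamma_j,\tau_j)$ and square-integrable coefficients, (5) holds with integrals in place of sums and with $\Omega=0$. In particular, in the model of Section 2, the rule $f^{\tau_A}$ earns at least the AI sector's average profit against every linear policy.*

The proof is in Appendix A. Errors in price sensitivity are disciplined by the familiar feedback through the price level. The difficulty is that a change in signal loadings also changes what the price reveals, so a joint deviation could justify itself. The proof bounds this information effect by $\sqrt{\mathcal D\mathcal P}$, which is too small to offset the other terms. The bound holds because these investors supply at most the whole of the informed order flow $\zeta$.

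**Corollary 1 (Global herding of no-regret learners).** *Repeat the market. Before each period's shocks, let investors choose affine schedules by arbitrary rules, with a unique clearing price and finite expected losses. If $\sum_{t\le T}\mathbb E\,r_{j,t}\le R(T)$ for all $j$, then*

$$
\frac1T\sum_{t=1}^T\mathbb E[\mathcal D_t+\mathcal P_t]\ \le\ 6\Big(\sum_jm_j\hat\tau_j\Big)\frac{R(T)}T+18\,\Omega .
$$

*In the continuum, $R(T)=o(T)$ therefore implies that demands and prices converge to the REE in time-averaged mean square.*

No contraction condition or restriction on initial values is needed, and investors may use different algorithms. For example, projected online gradient ascent has $R(T)=O(\sqrt T)$ (Zinkevich, 2003), provided its coefficient sets are compact and convex, contain the REE rules, and keep aggregate price sensitivity away from zero. A strategic human who best responds to the current price law has $r_{j,t}\le0$. A continuum of such learners and such humans thus reaches the level-$\infty$ equilibrium of DGLY in time average, even where their level-$k$ recursion cycles.

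Boltzmann Q-learning at a fixed temperature need not have vanishing regret, and we do not claim that it converges. Inequality (5) nevertheless applies to it whenever the market clears.

## 4 Nonlinear Schedules and the Limits of AI Performance

We return to the model of Section 2.

### 4.1 Beating Better-Informed Humans

Evaluate (3) and (4) at $\tau=\tau_A$. Let $\Lambda=\mathrm e+2\lambda+\lambda^2$, where $\mathrm e$ is Euler's number. For $\kappa\in(0,1)$ and $U$ uniform on $[0,2\pi)$, let every AI investor use

$$
f(\eta,p;U)=A\eta+Bp+d\sqrt{\mathrm e}\,\sin\!\big(\omega p+\sqrt{\tau_A}\,\eta+U\big),\qquad
d=\frac{\kappa\sqrt{\tau_A}}{\hat\tau\Lambda},\quad \omega=\frac{\kappa\xi}{\chi d}. \tag{6}
$$

**Proposition 2 (A smooth policy with an advantage).** *Policy (6) is monotone and beats precision $\big(1+\kappa^2/(2\Lambda)\big)\tau_A$. Its price equals $p^*$ plus noise that is independent of $(v,z)$. If $B<1$ and $\kappa$ is small, every individual AI schedule slopes down.*

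The proof is in Appendix B. The oscillating term makes market depth vary across prices. The market clears most often where it is deep, and at those prices each account puts less weight on its noisy signal.

Every account holder strictly prefers policy (6) to any schedule she could run without the seed. With human demand held fixed, the policy is thus a coarse correlated equilibrium among AI investors (Moulin and Vial, 1978). Repeated with fresh seeds, it has negative regret against every fixed schedule, yet its price does not approach $p^*$. Corollary 1 therefore fails without linearity.

### 4.2 The Law of Demand

**Theorem 3 (A universal limit for monotone policies).** *There is an absolute constant $C_0$ with the following property. In every market of Section 2, for every $\tau\ge C_0\tau_A$, a challenger with precision $\tau$ who uses the fixed linear rule $f^\tau$ earns strictly more than the AI sector's average against every monotone policy.*

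The proof is in Appendix C. The theorem assumes nothing about optimality or convergence, so it covers a perfectly coordinated cartel. The same constant works for every AI mass, trading cost, and level of noise trading.

The argument is geometric. Each price corresponds to a curve of states $(v,z)$ that clear at that price. Tilting a curve requires trading on private signals, which is costly because the signals are noisy. The sector would like to tilt only the curves that are almost never reached. But the law of demand prevents curves from crossing, so the slope of a rarely reached curve is tied to the slopes of its neighbors. We use this restriction at every value of $v$, including unlikely ones.

### 4.3 Price Codes

If AI investors observed $v$, the price and its precision as a signal would be

$$
p^\circ=\frac{(\zeta_H+\chi)v+z}K,\qquad \tau^\circ=(\zeta_H+\chi)^2\tau_z .
$$

**Theorem 4 (Weak signals can imitate perfect foresight).** *In every market of Section 2 and for every $\varepsilon>0$, there is an admissible policy, common to all AI investors, such that*

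$$
L\le\varepsilon,\qquad \mathbb E(p-p^\circ)^2\le\varepsilon,\qquad
M(\tau)\ge\frac1{\tau_v+\tau+\tau^\circ}-\varepsilon\quad\text{for all }\tau\ge0. \tag{7}
$$

*No AI investor can gain more than $\varepsilon/(2\gamma)$ in expectation by deviating, even if told $v$.*

The proof is in Appendix D. By (1) and (7), AI out-earns every human with precision $\tau_M$ by at least

$$
\frac1{2\gamma(\tau_v+\tau_M+\tau^\circ)}-\frac\varepsilon\gamma .
$$

Up to the last term, this is the profit gap in DGLY's Proposition 8 with $\tau_A$ replaced by infinity.

The policy divides the price line into short blocks and each block into cells, with one cell for each rounded value of $v$. A tiny dependence on private signals makes the market far deeper in the correct cell than in the others. Noise trading then determines the block in which the market clears, and $v$ determines the cell. Shrinking the blocks makes the code almost free without making it less accurate.

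**Proposition 5 (The roles of the signal and the seed).**

1. *If AI investors have no private signals, the price-only rule $f^0$ earns at least their average profit against every admissible policy.*
2. *An admissible policy with a constant seed does not beat precision $\tau_A$.*
3. *For every finite $\tau_M$, some admissible policy with a constant seed out-earns every human who has precision $\tau_M$ and uses an affine schedule.*

Thus the price-only benchmark of DGLY is fully robust, but it says little about AI with a very weak signal. The seed is needed only against humans who can use nonlinear schedules themselves.

**Corollary 2 (The reach of AI).** *In every market of Section 2, the reach of linear policies is $\tau_A$. The reach of monotone policies lies in $\big[(1+\tfrac1{2\Lambda})\tau_A,\ C_0\tau_A\big]$. The reach of admissible policies is infinite.*

# Appendix

## A Proofs for Linear Schedules

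**Proof of Theorem 1.** When $\tau_j=0$, set the signal coefficients of $j$ to zero and omit every term involving $e_j$. Put $A_j=\tau_j/\hat\tau_j$ and

$$
\delta_j\equiv f_j-f_j^*(\eta_j,p)=a_j\eta_j+b_jp+c_j .
$$

A bar denotes a $\chi$-weighted sum, so that $\bar a=\sum_j\chi_ja_j$.

*Step 1: prices.* Market clearing reads $Kp=\zeta_Hv+z+\sum_j\chi_jf_j$. Hence

$$
Y\equiv\xi(p-p^*)=\bar\delta+n,\qquad n=\sum_j\chi_jA_je_j .
$$

Uniqueness of the price means that $\xi'\equiv\xi-\bar b\ne0$. With $k_j=\chi_j(A_j+a_j)$,

$$
\xi'p=(\zeta+\bar a)v+z+\sum_jk_je_j+\bar c .
$$

The loadings of $\delta_j$ on $z$ and $e_j$ are therefore $\beta_j=b_j/\xi'$ and $\alpha_j=a_j+\beta_jk_j$. The loadings of $Y$ on $z$ and $e_j$ are $\bar\beta=\xi/\xi'-1$ and $y_j=(1+\bar\beta)k_j$.

*Step 2: an identity for regret.* Let $h_j=\tau_vv-\zeta\tau_zz-\tau_je_j$. Direct substitution gives

$$
\hat\tau_j\big[v-f_j^*(\eta_j,p)\big]=h_j-\zeta\tau_zY .
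$$

By (1), $2\gamma_jr_j=\mathbb E\delta_j^2-2\mathbb E[\delta_j(v-f_j^*)]$. Multiply by $\chi_j\hat\tau_j$ and sum:

$$
2\sum_jm_j\hat\tau_jr_j=\mathcal D+2\mathcal P-2X-2\zeta\tau_z\mathbb E[Yn],\qquad X\equiv\sum_j\chi_j\mathbb E[\delta_jh_j]. \tag{A1}
$$

We have $\mathbb Eh_j=0$, $\mathbb E[\eta_jh_j]=0$, and $\xi'\mathbb E[ph_j]=\bar a-k_j$. Since $\bar\alpha=\bar a+\sum_j\chi_j\beta_jk_j$,

$$
X=\sum_j\chi_j\beta_j(\bar a-k_j)=\bar\alpha\bar\beta-\sum_j\chi_j\beta_jy_j .
$$

*Step 3: the information effect.* The shocks are independent, so $\mathcal D\ge\mathcal D_1+\mathcal D_2$ and $\mathcal P\ge\mathcal P_1+\mathcal P_2$, where

$$
\mathcal D_1=\sum_j\frac{\chi_j\alpha_j^2}{A_j},\quad
\mathcal D_2=\sum_j\frac{\chi_j\hat\tau_j\beta_j^2}{\tau_z},\quad
\mathcal P_1=\zeta\bar\beta^2,\quad
\mathcal P_2=\zeta\tau_z\sum_j\frac{y_j^2}{\tau_j}.
$$

Because $\sum_j\chi_jA_j\le\zeta$, the Cauchy–Schwarz inequality gives $\bar\alpha^2\le\zeta\mathcal D_1$. Thus $(\bar\alpha\bar\beta)^2\le\mathcal D_1\mathcal P_1$. Also $\chi_j^2\tau_j=(\chi_jA_j)\chi_j\hat\tau_j\le\zeta\chi_j\hat\tau_j$, so

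$$
\Big(\sum_j\chi_j\beta_jy_j\Big)^2\le\sum_j\chi_j^2\tau_j\beta_j^2\sum_j\frac{y_j^2}{\tau_j}\le\mathcal D_2\mathcal P_2 .
$$

It follows that $|X|\le\sqrt{\mathcal D_1\mathcal P_1}+\sqrt{\mathcal D_2\mathcal P_2}\le\sqrt{\mathcal D\mathcal P}$.

*Step 4: conclusion.* Since $\zeta\tau_z\mathbb En^2=\Omega$,

$$
2|X|\le\tfrac23\mathcal D+\tfrac32\mathcal P,\qquad
2\zeta\tau_z|\mathbb E[Yn]|\le2\sqrt{\mathcal P\Omega}\le\tfrac16\mathcal P+6\Omega .
$$

Substituting in (A1) proves (5).

In the continuum, signal errors drop out of the price. The same proof applies with $n=k_j=y_j=0$. With a single type, the weights in (5) are constant. Conditioning on $U$ and averaging proves the last claim. ∎

**Proof of Corollary 1.** Apply (5) conditionally on each period's coefficients, take expectations, and sum over periods. ∎

## B Proof of Proposition 2

Let $\vartheta=\omega p+\sqrt{\tau_A}\,v+U$, and let $G=\sqrt{\tau_A}\,e_j$, which is standard normal. Since $\mathbb E_G\sin(\vartheta+G)=\mathrm e^{-1/2}\sin\vartheta$,

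$$
F=Av+Bp+d\sin\vartheta,\qquad \partial_pZ=\xi(1-\kappa\cos\vartheta)\ge\xi(1-\kappa)>0 .
$$

All second moments are finite, so the policy is monotone. Market clearing gives $p=p^*+(\chi d/\xi)\sin\vartheta$, and hence

$$
\vartheta-\kappa\sin\vartheta=\omega p^*+\sqrt{\tau_A}\,v+U .
$$

Modulo $2\pi$, the right side is uniform and independent of $(v,z)$. The left side is a diffeomorphism of the circle. Thus $\vartheta$ modulo $2\pi$ is independent of $(v,z,G)$ and has density $(1-\kappa\cos\vartheta)/2\pi$. In particular, $p$ is $p^*$ plus independent noise, so

$$
M(\tau_A+u)\ge\frac1{\hat\tau+u}>\frac1{\hat\tau}-\frac u{\hat\tau^2}\qquad\text{for }u>0. \tag{A2}
$$

Put $\theta=\sqrt{\tau_A}/\hat\tau$. An AI investor's forecast error is

$$
v-f=\frac{\tau_vv-\zeta\tau_zz}{\hat\tau}-\theta G-d\big[\lambda\sin\vartheta+\sqrt{\mathrm e}\,\sin(\vartheta+G)\big].
$$

The density of $\vartheta$ gives $\mathbb E\cos\vartheta=-\kappa/2$ and $\mathbb E\cos2\vartheta=\mathbb E\sin2\vartheta=0$. Hence the bracket has second moment $\Lambda/2$. Gaussian integration by parts shows that its covariance with $G$ is $\sqrt{\mathrm e}\,\mathbb E\cos(\vartheta+G)=-\kappa/2$. The first term of the error is centered and independent of the others. Therefore

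$$
L=\frac1{\hat\tau}-\kappa\theta d+\frac{\Lambda d^2}2=\frac1{\hat\tau}-\frac{\kappa^2\tau_A}{2\Lambda\hat\tau^2}.
$$

Taking $u=\kappa^2\tau_A/(2\Lambda)$ in (A2) gives $L<M(\tau_A+u)$. Finally, $\partial_pf\le B+\sqrt{\mathrm e}\,\kappa\xi/\chi$, which is below one if $B<1$ and $\kappa$ is small. ∎

## C Proof of the Universal Limit

Throughout this appendix, $\lesssim$ hides only absolute constants.

### C.1 A loss identity

Fix $\tau\ge0$ and evaluate (3) and (4) at this $\tau$. Let $L^\tau$ be the loss of a challenger with precision $\tau$ who uses $f^\tau$. Define

$$
D=F-Av-Bp,\qquad h=\tau_vv-\zeta\tau_zz,\qquad \theta=\sqrt\tau/\hat\tau .
$$

**Lemma 6.** *For every admissible policy, $\xi p=\zeta v+z+\chi D$ and*

$$
L-L^\tau=\mathbb EV+(1+2\lambda)\mathbb ED^2-\frac2{\hat\tau}\mathbb E[Dh]-\theta^2. \tag{A3}
$$

*Proof.* Finiteness of $L$ and (2) put $F$, $p$, and $D$ in $L^2$. The price equation is (2) rearranged. It implies $(1-A)v-Bp=h/\hat\tau-\lambda D$. Thus

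$$
L^\tau=\mathbb E(h/\hat\tau-\lambda D)^2+\theta^2,\qquad L=\mathbb E\big(h/\hat\tau-(1+\lambda)D\big)^2+\mathbb EV .
$$

Subtracting gives (A3). ∎

It remains to bound $\mathbb E[Dh]$ for monotone policies.

### C.2 Equal-price curves cannot cross

Fix a monotone policy, a seed, and a value of $v$. The clearing price $P(z)$ is an increasing bijection of $\mathbb R$, and hence continuous. The function $F(\cdot,p)$ is smooth, because it is a Gaussian convolution that converges absolutely at every point. With $\sigma_A=\tau_A^{-1/2}$, define

$$
b(z)=\chi\sigma_A\,\partial_vF(v,P(z)),\qquad q(z)=\chi\sqrt{V(v,P(z))},
$$

where the derivative holds the price fixed.

**Lemma 7.** *For all $z$ and $z'$,*

$$
|b(z)|\le q(z)<\infty,\qquad \big(b(z)-b(z')\big)^2\le4\big(q(z)+q(z')\big)|z-z'|. \tag{A4}
$$

The proof combines a change of measure, as in Chapman and Robbins (1951), with the argument for Glaeser's (1963) inequality.

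*Proof.* Fix $p$ and let $G$ be standard normal. Put $g=\int_0^1f_j(v+\sigma_AG,p)\,dj-F(v,p)$. Then $\mathbb Eg=0$ and $\mathbb Eg^2\le V(v,p)$. A Gaussian change of measure gives

$$
F(v+\sigma_Au,p)-F(v,p)=\mathbb E\big[g\,(\mathrm e^{uG-u^2/2}-1)\big].
$$

Hence $\sigma_A\partial_vF=\mathbb E[gG]$, which proves the first bound. For $|u|\le1$,

$$
\mathbb E\big(\mathrm e^{uG-u^2/2}-1-uG\big)^2=\mathrm e^{u^2}-1-u^2\le u^4 .
$$

By Cauchy–Schwarz,

$$
\big|Z(v+\sigma_Au,P(z))-(\zeta_Hv+z)+b(z)u\big|\le q(z)u^2 .
$$

Let $z<z'$. Monotonicity of $Z(v+\sigma_Au,\cdot)$ now gives

$$
z'-z-\big(b(z')-b(z)\big)u+\big(q(z)+q(z')\big)u^2\ge0\qquad\text{for }|u|\le1 .
$$

If $q(z)+q(z')=0$, the second bound is trivial. Otherwise take $u=[b(z')-b(z)]/[2(q(z)+q(z'))]$, which has absolute value at most $1/2$. ∎

### C.3 Two real-variable lemmas

The first lemma bounds $b$ at every point, including points where $q$ is very large.

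**Lemma 8.** *Let measurable functions $b$ and $q$ satisfy (A4). Let $I$ be a compact interval of length $\ell>0$, and suppose $\int_Iq^2\,dz\le t^2\ell$. Then*

$$
\sup_I|b|\le\inf_Iq+24\sqrt{t\ell}.
$$

*Proof.* We may assume $t>0$, since the case $t=0$ follows by taking a limit. Every subinterval of $I$ of length $4^{-k}\ell$ contains a point with $q\le2^kt$. Otherwise the integral over that subinterval would exceed $t^2\ell$.

Fix $z_0\in I$ with $q(z_0)\le t$. Given $z\in I$, choose $m\ge1$ with $q(z)\le2^mt$ and set $z_m=z$. For $k=m-1,\dots,1$, choose $z_k\in I$ with $q(z_k)\le2^kt$ and $|z_{k+1}-z_k|\le4^{-k}\ell$. Both properties also hold for $k=0$. By (A4),

$$
|b(z)-b(z_0)|\le\sum_{k\ge0}\sqrt{12\,t\ell\,2^{-k}}\le12\sqrt{t\ell}.
$$

Thus $b$ varies by at most $24\sqrt{t\ell}$ on $I$. Since $|b|\le q$, the claim follows. ∎

Let $\varphi$ be the standard normal density, and let $\|\cdot\|$ be the norm of $L^2(\varphi)$.

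**Lemma 9.** *There is an absolute constant $C_1$ with the following property. Let Borel functions $b$ and $q$ satisfy (A4), and let $y(z)=z+Y(z)$ be continuous and nondecreasing. Then*

$$
\int|b(z)|\,\varphi(z)\,dy(z)\le C_1\big(\|q\|+\|Y\|\big)\big(1+\|Y\|\big).
$$

*Proof.* Put $x=\|q\|+\|Y\|$. If $x=0$, Lemma 8 gives $b=0$. Assume $0<x<\infty$.

*Tails.* Apply Lemma 8 on $[-r,r]$, with $r=\max(1,|z|)$ and $t^2=\|q\|^2/(2r\varphi(r))$. On this interval $\inf q\le2\|q\|$, so

$$
|b(z)|\lesssim\|q\|+\|q\|^{1/2}r^{1/4}\mathrm e^{r^2/8}\lesssim(1+x)\,\mathrm e^{z^2/6}.
$$

Next, Tonelli's theorem gives

$$
\int\mathrm e^{-3z^2/10}\,dy(z)=\int_0^\infty\tfrac35r\,\mathrm e^{-3r^2/10}\big[y(r)-y(-r)\big]dr\lesssim1+\|Y\| .
$$

The last step uses Cauchy–Schwarz and the integrability of $r^2\mathrm e^{-3r^2/5}/\varphi(r)$. Since $\frac12-\frac16=\frac1{30}+\frac3{10}$, for every $R\ge0$ we obtain

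$$
\int_{|z|\ge R}|b|\varphi\,dy\lesssim(1+x)\,\mathrm e^{-R^2/30}\,(1+\|Y\|). \tag{A5}
$$

If $x\ge1$, taking $R=0$ proves the lemma. If $x<1$, take $R=1/x$. The right side of (A5) is then $\lesssim x$, and it remains to treat $[-1/x,1/x]$.

*Center.* Consider the cells $I=[ix,(i+1)x]$, $i\in\mathbb Z$, that meet $[-1/x,1/x]$. Let $I^+$ be the union of $I$ and its two neighbors. On $I^+$, the function $\log\varphi$ varies by at most $3x(1/x+2x)\le9$.

Let $w_I=\int_I\varphi\,dz$. Let $t_I$ be the Lebesgue root mean square of $q$ on $I$, and let $s_I$ be that of $Y$ on $I^+$. Then

$$
\sup_I\varphi\lesssim\frac{w_I}x,\qquad \sum_Iw_I\le1,\qquad \sum_Iw_I(t_I^2+s_I^2)\lesssim x^2 .
$$

Lemma 8 gives $\sup_I|b|\le t_I+24\sqrt{t_Ix}\lesssim t_I+x$. Because $y$ is nondecreasing, its increase across $I$ is at most its mean on the right neighbor minus its mean on the left neighbor. This difference is at most $2x+3s_I$. By Cauchy–Schwarz,

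$$
\sum_I\int_I|b|\varphi\,dy\lesssim\frac1x\sum_Iw_I(t_I+x)(s_I+x)\lesssim x .
$$

This completes the proof. ∎

Condition (A4) is unchanged when $b$, $q$, and $z$ are multiplied by a common positive factor. Lemma 9 therefore also holds with the density $\varphi_z$ of noise trading in place of $\varphi$, provided the last factor is replaced by $1+\sqrt{\tau_z}\|Y\|$.

### C.4 Proof of Theorem 3

Fix a monotone policy and $\tau>0$. Put

$$
\Sigma^2=\mathbb EV+\mathbb ED^2,\qquad \nu^2=\chi^2\tau_z\,\mathbb ED^2,\qquad h_0=\tau_vv-\zeta_H\tau_zz .
$$

*Step 1: integration by parts.* Condition on the seed. Let $\varrho(v,s)$ be the joint density of $v$ and $s=\zeta_Hv+z$. Then $\partial_v\varrho=-h_0\varrho$.

For a fixed number $p'$, monotonicity gives $\{p>p'\}=\{s>Z(v,p')\}$. The function $v\mapsto\int_{Z(v,p')}^\infty\varrho(v,s)\,ds$ vanishes at $\pm\infty$, and its derivative is

$$
-\int_{Z(v,p')}^\infty h_0\varrho\,ds+\chi\,\partial_vF(v,p')\,\varrho\big(v,Z(v,p')\big).
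$$

Integrate over $v\in[-R,R]$ and let $R\to\infty$. This gives

$$
\mathbb E\big[h_0\mathbf 1\{p>p'\}\mid U\big]\le\chi\int|\partial_vF(v,p')|\,\varrho\big(v,Z(v,p')\big)\,dv .
$$

Now use $p=\int(\mathbf 1\{p>p'\}-\mathbf 1\{0>p'\})\,dp'$. Since $\mathbb Eh_0=0$ and $\mathbb E|h_0p|<\infty$, the left side integrates over $p'$ to $\mathbb E[h_0p\mid U]$. On the right side, apply Tonelli's theorem and substitute $p'=P(z)$ for each $v$. With $y(z)=\xi P(z)-\zeta v=z+\chi D$, we obtain

$$
\xi\,\mathbb E[h_0p]\le\sqrt{\tau_A}\;\mathbb E_{v,U}\int|b(z)|\,\varphi_z(z)\,dy(z).
$$

*Step 2: the geometric bound.* Apply Lemmas 7 and 9 conditionally on $(v,U)$, with $q=\chi\sqrt V$ and $Y=\chi D$. Then apply Cauchy–Schwarz over $(v,U)$. The result is

$$
\xi\,\mathbb E[h_0p]\le C_1\chi\sqrt{2\tau_A}\;\Sigma(1+\nu).
$$

By Lemma 6, $\xi\,\mathbb E[h_0p]=\zeta-\zeta_H+\chi\mathbb E[Dh_0]=\chi(A+\mathbb E[Dh_0])$. Also $h=h_0-\chi A\tau_zz$ and $\chi\tau_z|\mathbb E[Dz]|\le\nu$. Hence

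$$
\mathbb E[Dh]\le C_1\sqrt{2\tau_A}\;\Sigma(1+\nu)-A+A\nu. \tag{A6}
$$

*Step 3: conclusion.* We have $A/\hat\tau=\theta^2$. Since $\zeta\ge\chi A$, we also have $\lambda\,\mathbb ED^2\ge\theta^2\nu^2$. Substituting (A6) in (A3) gives

$$
L-L^\tau\ge\Sigma^2+\theta^2(1-2\nu+2\nu^2)-2C_1\sqrt{2\tau_A/\tau}\;\Sigma\,\theta(1+\nu).
$$

Finally, $1-2\nu+2\nu^2\ge(1+\nu)^2/5$, because the difference is $(2-3\nu)^2/5$. Minimizing over $\Sigma$ yields

$$
L-L^\tau\ge\Big(\frac15-\frac{2C_1^2\tau_A}\tau\Big)\theta^2(1+\nu)^2 .
$$

This is strictly positive when $\tau\ge11C_1^2\tau_A$. Take $C_0=11C_1^2$. ∎

## D Proofs for Price Codes

**Proof of Theorem 4.** Fix $\delta>0$, to be chosen at the end.

*Step 1: rounding the payoff.* For $w>0$ and an even integer $n$, let $c_i=(i-n/2)w$ for $i=0,\dots,n-1$. Let $\mathbf 1_i$ be the indicator of $[c_i,c_i+w)+nw\mathbb Z$. When $\mathbf 1_i(v)=1$, the error $|v-c_i|$ is at most $w$ if $|v|<nw/2$, and at most $2|v|$ otherwise. We can therefore choose $w$ and then $n$ so that

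$$
\sum_i\mathbb E\big[\mathbf 1_i(v)(v-c_i)^2\big]\le\delta .
$$

Let $k_i$ be the Fejér means of the periodic functions $\mathbf 1_i$, all of the same order. They are strictly positive trigonometric polynomials that sum to one. As the order grows, they converge to $\mathbf 1_i$ at its continuity points. By dominated convergence, a large order gives

$$
\sum_i\mathbb E\big[k_i(v)(v-c_i)^2\big]\le2\delta. \tag{A7}
$$

Put $H_i=\sum_{i'<i}k_{i'}$, so that $0=H_0<H_1<\dots<H_n=1$ everywhere. Multiply the coefficient of each frequency $\omega$ in $H_i$ by $\exp(\omega^2/(2\tau_A))$. This gives trigonometric polynomials $g_i$ with

$$
\mathbb E_e\,g_i(v+e)=H_i(v)\qquad\text{for all }v .
$$

Let $\Gamma=\max_i\sup|g_i|$, which is finite.

*Step 2: the policy.* Let $\ell=\chi w/m$ for a positive integer $m$, so that each $\chi c_i/\ell$ is an integer. Let $U$ be uniform on $[0,\ell)$. Every price has a unique representation

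$$
Kp=U+\ell\Big(J+\frac{i+s}n\Big),\qquad J\in\mathbb Z,\quad i\in\{0,\dots,n-1\},\quad s\in[0,1).
$$

Every AI investor uses the bounded forecast

$$
f(\eta,p;U)=c_i+\frac\ell\chi\Big[\frac{i+s}n-(1-s)g_i(\eta)-s\,g_{i+1}(\eta)\Big].
$$

*Step 3: unique clearing.* Substituting this forecast in (2) gives

$$
\frac{\zeta_Hv+z-U}\ell=\Big(J-\frac{\chi c_i}\ell\Big)+\big[(1-s)H_i(v)+sH_{i+1}(v)\big].
$$

The first term on the right is an integer. The bracket maps the pairs $(i,s)$ bijectively onto $[0,1)$. Thus the fractional part $\Theta$ of the left side determines $(i,s)$, and the integer part then determines $J$. There is exactly one clearing price, and the policy is admissible.

*Step 4: accuracy.* The variable $\Theta$ is uniform and independent of $(v,z)$. Given $(v,z)$, cell $i$ therefore clears with probability $k_i(v)$. Since $|f-c_i|\le\ell(1+\Gamma)/\chi$, inequality (A7) gives

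$$
L\le4\delta+2\ell^2(1+\Gamma)^2/\chi^2\le5\delta
$$

for large $m$. By (2), $p-p^\circ=\chi(F-v)/K$. Hence $\mathbb E(p-p^\circ)^2\le(\chi/K)^2L$.

*Step 5: concealment.* At the clearing price, $F$ is a function of $(v,\Theta)$, and this pair is independent of $z$. Given $(v,\Theta)$, the prices $p$ and $p^\circ$ are normal with standard deviation $1/(K\sqrt{\tau_z})$, and their means differ by $\chi|F-v|/K$. Their conditional laws are thus within $\chi\sqrt{\tau_z}\,|F-v|$ in total variation. Consequently, for any challenger, the laws of $(v,\eta,p)$ and $(v,\eta,p^\circ)$ are within $\chi\sqrt{\tau_zL}$ in total variation.

Let $[\,\cdot\,]_R$ denote projection onto $[-R,R]$, and put $\epsilon_R^2=\mathbb E(v-[v]_R)^2$. For any forecast $\hat f$ of the challenger,

$$
\mathbb E\big(v-\hat f(\eta,p)\big)^2\ge\mathbb E\big([v]_R-[\hat f(\eta,p)]_R\big)^2\ge\mathbb E\big([v]_R-[\hat f(\eta,p^\circ)]_R\big)^2-4R^2\chi\sqrt{\tau_zL}.
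$$

By Gaussian updating and the triangle inequality, the square root of the last expectation is at least $(\tau_v+\tau+\tau^\circ)^{-1/2}-\epsilon_R$. Therefore, for all $\tau\ge0$,

$$
M(\tau)\ge\frac1{\tau_v+\tau+\tau^\circ}-\frac{2\epsilon_R}{\sqrt{\tau_v}}-4R^2\chi\sqrt{5\tau_z\delta}.
$$

Choosing $R$ large and then $\delta$ small proves (7). An atomistic deviation leaves the price unchanged and cannot reduce the loss below zero. The bound on gains from deviating then follows from (1). ∎

**Proof of Proposition 5.** For part 1, $F$ does not depend on $v$ at a fixed price. By (2), the clearing price is a function of $(\zeta_Hv+z,U)$. Apply Lemma 6 with $\tau=0$; its proof does not use the AI signals. Then $D$ is also a function of $(\zeta_Hv+z,U)$. The centered Gaussian variable $h=\tau_vv-\zeta_H\tau_zz$ is independent of this pair. Hence $L-L^0=\mathbb EV+(1+2\lambda)\mathbb ED^2\ge0$.

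For part 2, a challenger with precision $\tau_A$ can copy any AI investor's schedule and obtain that investor's loss. Thus $M(\tau_A)\le L$.

For part 3, take the policy of Theorem 4 and fix a seed value whose conditional loss is at most $\varepsilon$. The resulting policy is admissible and satisfies $\mathbb E(p-p^\circ)^2\le(\chi/K)^2\varepsilon$. The loss of the best affine forecast is continuous in the first two moments of $(v,\eta,p)$, because the regressors $(\eta,p^\circ)$ have a nonsingular covariance matrix. As $\varepsilon\to0$, this loss tends to $(\tau_v+\tau_M+\tau^\circ)^{-1}>0$, while the AI loss tends to zero. ∎

**Proof of Corollary 2.** The function $M$ is nonincreasing. By Theorem 1, every linear policy has $L\ge M(\tau_A)$. The REE policy beats every $\tau<\tau_A$, because its loss is $1/\hat\tau$ while $M(\tau)=1/(\hat\tau-\tau_A+\tau)$, with $\hat\tau$ evaluated at $\tau_A$. This gives the linear case.

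The monotone case follows from Proposition 2 with $\kappa\to1$ and from Theorem 3. For the last claim, fix any $\tau$ and apply Theorem 4 with $2\varepsilon<(\tau_v+\tau+\tau^\circ)^{-1}$. ∎
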